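\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\allowdisplaybreaks

\begin{document}
\title{Sharp thresholds for the random matrix model\\ of random approximate $t$-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dulian and Sawicki proved that, for fixed $d$ and $t$, the normalized $t$-th moment operator of $n$ Haar random gates from $U(d)$, taken with or without inverses, converges in distribution to a block diagonal matrix with independent Gaussian or Ginibre blocks. We determine the accuracy of this model for all $n$, $d$ and $t$. Up to absolute constants, the total variation distance between the operator and the model is $\min\{1,\sqrt{\beta/n}\}$, where $\beta=\beta(d,t)$ is an explicit integral of characters. As $n\to\infty$ the distance equals $\erf\sqrt{\beta/(48n)}+o(1)$, uniformly in $d$ and $t$. For fixed $d$ it therefore tends to zero exactly when $n\gg t^{2(d^2-1)}$, and for fixed $t$ exactly when $n\gg d^{6t}$. For fixed $d$ we also show that the operator and the model can be coupled with vanishing error in the operator norm exactly when $n\gg t^{d^2-1}$.
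\end{abstract}

\section{Introduction and Main Results}

An approximate $t$-design is a distribution on $U(d)$ whose moments of order at most $t$ are close to those of the Haar measure $\mu$. Designs replace Haar random unitaries in many protocols of quantum information (see \cite{BHH} and the references there). The simplest way to obtain a finitely supported one is to draw gates at random. Dulian and Sawicki \cite{DS} described the moments of such a gate-set by a Gaussian random matrix model, valid when the number of gates tends to infinity and the other parameters stay fixed. In this paper we find how many gates the model needs, as a function of $d$ and $t$.

Let $d\geq2$, $t\geq1$, and let $U_1,\ldots,U_n$ be independent with law $\mu$. As in \cite{DS} there are two settings:
\begin{itemize}
\item the \emph{Haar random setting}, where $\S=\{U_1,\ldots,U_n\}$,
\item the \emph{symmetric setting}, where $\S=\{U_1^{\pm1},\ldots,U_n^{\pm1}\}$.
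\end{itemize}
Let $\Lambda_t$ be the set of highest weights of the nontrivial irreducible representations $\pi_\lambda$ contained in $U^{t,t}=U^{\otimes t}\otimes\bar U^{\otimes t}$. We write $d_\lambda$ and $\chi_\lambda$ for their dimensions and characters. Each $\pi_\lambda$ is of real or complex type, and those of real type are written in a real orthonormal basis. The set $\Lambda_t^{\mathrm{ess}}$ is obtained from $\Lambda_t$ by keeping one member of each pair of conjugate complex representations. Our main object is the normalized moment operator
\begin{gather*}
X_{n,t}=\bigoplus_{\lambda\in\Lambda_t^{\mathrm{ess}}}\frac1{\sqrt{|\S|}}\sum_{U\in\S}\pi_\lambda(U).
\end{gather*}
Its operator norm is $\sqrt{|\S|}\,\delta(\nu_\S,t)$, where $\delta(\nu_\S,t)$ is the error of the uniform measure $\nu_\S$ on $\S$ as a $t$-design.

The model is the matrix $T_t=\bigoplus_{\lambda\in\Lambda_t^{\mathrm{ess}}}T_\lambda$ with independent blocks of sizes $d_\lambda$, whose off-diagonal entries have variance $1/d_\lambda$. According to the type of $\pi_\lambda$, the block $T_\lambda$ is a real or complex Ginibre matrix in the Haar random setting, and a GOE or GUE matrix in the symmetric setting.

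\begin{fact}\label{fact:DS}
(\cite[Theorem 1]{DS}) For fixed $d$ and $t$, the operator $X_{n,t}$ converges in distribution to $T_t$ as $n\to\infty$.
\end{fact}

We study the total variation distance
\begin{gather*}
\Delta(n,d,t)=\sup_{A\ \mathrm{Borel}}\left|\prob(X_{n,t}\in A)-\prob(T_t\in A)\right|.
\end{gather*}
It is governed by one number. Put $D=\sum_{\lambda\in\Lambda_t}d_\lambda^2$ and $K=\sum_{\lambda\in\Lambda_t}d_\lambda\chi_\lambda$, and let
\begin{gather}\label{eq:beta}
\beta=\int K^3\,d\mu\qquad\text{or}\qquad
\beta=\iint\left(\frac{K(UW^{-1})+K(UW)}2\right)^3d\mu(U)\,d\mu(W)
\end{gather}
in the Haar random and the symmetric setting, respectively. In Section \ref{sec:moments} we show that $D^{3/2}/8\leq\beta\leq D^2$. Our first result has no restriction on the parameters.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that in both settings, for all $n\geq1$, $d\geq2$ and $t\geq1$,
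\begin{gather*}
c\min\left\{1,\sqrt{\beta/n}\right\}\leq\Delta(n,d,t)\leq C\sqrt{\beta/n}.
\end{gather*}
\end{theorem}

\noindent The second result gives the shape of the transition at $n\asymp\beta$.

\begin{theorem}\label{thm:profile}
In both settings
\begin{gather*}
\lim_{n\to\infty}\ \sup_{d\geq2,\ t\geq1}\left|\Delta(n,d,t)-\erf\sqrt{\frac{\beta}{48n}}\,\right|=0,
\qquad\text{where }\erf x=\frac2{\sqrt\pi}\int_0^xe^{-s^2}ds.
\end{gather*}
\end{theorem}

\begin{corollary}\label{cor}
Let $n\to\infty$, with $d$ and $t$ allowed to depend on $n$. In both settings $\Delta(n,d,t)\to0$ if and only if $n/\beta\to\infty$, and $\Delta(n,d,t)\to1$ if and only if $n/\beta\to0$. For fixed $d$ one has $\beta\asymp_d t^{2(d^2-1)}$, and for fixed $t$ one has $\beta\asymp_t d^{6t}$.
\end{corollary}

Fact \ref{fact:DS} is equivalent to the existence of couplings with $\|X_{n,t}-T_t\|\to0$ in probability. This weaker approximation holds with fewer gates, and for fixed $d$ we find its threshold too.

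\begin{theorem}\label{thm:coupling}
Fix $d\geq2$, and let $n\to\infty$ with $t=t(n)$. In both settings, $X_{n,t}$ and $T_t$ can be coupled so that $\|X_{n,t}-T_t\|\to0$ in probability if and only if $n/t^{d^2-1}\to\infty$.
\end{theorem}

The link between random elements of $SU(2)$ and the Gaussian ensembles goes back to Gamburd, Jakobson and Sarnak \cite{GJS}. General high-dimensional limit theorems give some quantitative forms of Fact \ref{fact:DS}. The Berry--Esseen theorem of \cite{Bentkus,Raic} gives the error $CD^{7/4}/\sqrt n$ for convex sets $A$, and Zhai's theorem \cite{Zhai} gives the error $CD\log n/\sqrt n$ in a Wasserstein distance. Neither controls total variation. The comparison theorems of Brailovskaya and van Handel \cite{BvH} and Tropp \cite{Tropp} apply with far fewer gates, but they concern spectral statistics. Our results are about the law of the whole operator. In particular, our lower bounds do not prevent the norm alone from being close to $\|T_t\|$ for smaller $n$, and we make no claim about the spectral gap conjecture discussed in \cite{DS}.

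The closest analogue known to us is the transition from Wishart matrices to the GOE. Its threshold was found in \cite{BDER,JL}, and R\'acz and Richey \cite{RR} obtained an error function profile. These proofs use the explicit Wishart density. Extensions to log-concave entries and to tensors, in entropy and in Stein discrepancy respectively, are in \cite{BG,Mik}. For gate-sets we have no such formula, and the law of a single summand is singular.

We compute the density by Fourier inversion, as Kuperberg, Lovett and Peled \cite{KLP} did when counting combinatorial designs. The main difficulty is the tail of the Fourier integral. In Section \ref{sec:char} we estimate the characteristic function by restricting it to curves of bounded degree in $U(d)$. In Section \ref{sec:density} we bound the tail by the Brascamp--Lieb inequality, a use of that inequality which goes back to Ball \cite{Ball}. The resulting bound agrees with the main term to first order, and this is what allows us to reach $n\asymp\beta$. The theorems are proved in Section \ref{sec:model}.

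Statements labelled Fact are quoted from the literature. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\section{Moment operators}\label{sec:moments}

Let $\mathcal H\subset L^2(\mu)$ be the complex span of the entries of $U^{t,t}$. By the Peter--Weyl theorem $\dim\mathcal H=D+1$, and the orthogonal projection onto $\mathcal H$ has the kernel $1+K(UW^{-1})$. The function $K$ is real, central and invariant under inversion, with $|K|\leq D$ and $\int K^2d\mu=D$. Every $g\in\mathcal H$ satisfies $\|g\|_\infty^2\leq(D+1)\|g\|_2^2$, and hence
\begin{gather}\label{eq:spread}
\|g\|_2^2\leq r^2+(D+1)\,\mu(|g|>r)\,\|g\|_2^2\qquad\text{for all }r>0.
\end{gather}

Let $V$ be the Euclidean space of real functions in $\mathcal H$ with mean zero. In the symmetric setting we also require $f(U^{-1})=f(U)$. Put $p=\dim V\leq D$, and define $\phi(U)\in V$ by $\langle f,\phi(U)\rangle=f(U)$ for $f\in V$. For a Haar random $U$ the vector $\phi(U)$ has mean zero and identity covariance, and $\|\phi(U)\|_2^2\leq D$. Let
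\begin{gather*}
S_n=\frac1{\sqrt n}\sum_{i=1}^n\phi(U_i),
\end{gather*}
and let $Z$ be a standard Gaussian vector in $V$.

Consider the linear map $x\mapsto\bigoplus_{\lambda\in\Lambda_t^{\mathrm{ess}}}\int x\pi_\lambda\,d\mu$, multiplied by $\sqrt2$ in the symmetric setting. It is injective on $V$ and sends $S_n$ to $X_{n,t}$. By the central limit theorem and Fact \ref{fact:DS} it sends $Z$ to a copy of $T_t$. Thus $\Delta=\Delta(n,d,t)$ is the total variation distance between $S_n$ and $Z$.

For independent Haar random $U,W$ put
\begin{gather}\label{eq:betak}
\beta_k=\left\|\E\,\phi(U)^{\otimes k}\right\|_{\mathrm{HS}}^2=\E\langle\phi(U),\phi(W)\rangle^k\leq D^{k-1},\qquad k\geq2.
\end{gather}
The inner product equals $K(UW^{-1})$ or $\frac12(K(UW^{-1})+K(UW))$, depending on the setting. Therefore $\beta_3=\beta$. We denote the tensor $\E\,\phi(U)^{\otimes3}$ by $\kappa$ and regard it as a trilinear form.

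Let $\mathcal P_t$ be the space of homogeneous polynomials of degree $t$ in the entries of $U$, without conjugates. A nonzero element of $\mathcal P_t$ cannot vanish on a nonempty open subset of $U(d)$. We write
\begin{gather*}
h=h_t=\dim\mathcal P_t=\binom{d^2+t-1}{t}\geq4.
\end{gather*}

\begin{lemma}\label{lem:dim}
We have $\displaystyle\frac{d^2t^3}{24}\leq h\leq D+1\leq h^2\min\left\{1,\frac{2(d^2-1)}{d^2-1+t}\right\}$.
\end{lemma}
\begin{proof}
First, $h=\prod_{j=1}^t\frac{d^2-1+j}{j}\geq d^2\prod_{j=2}^t\frac{3+j}{j}=\frac{d^2}4\binom{t+3}3$. The second inequality follows from $\bar U_{11}^{\,t}\mathcal P_t\subset\mathcal H$. Finally, the multiplication map $\mathcal P_t\otimes\overline{\mathcal P_t}\to\mathcal H$ is onto, and it annihilates all multiples of $\sum_jU_{1j}\bar U_{2j}$. So $D+1\leq h_t^2-h_{t-1}^2$, where $h_{t-1}/h_t=t/(d^2-1+t)$.
\end{proof}

The lower bound in the next lemma imitates the proof of Ruzsa's triangle inequality \cite{TV}.

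\begin{lemma}\label{lem:third}
We have $hD/8\leq\beta\leq D^2$, and $|\kappa(\phi(U),\phi(U),\phi(U))|\leq4\beta$ for every $U$. Moreover $\beta\asymp_dt^{2(d^2-1)}$ and $\beta\asymp_td^{6t}$.
\end{lemma}
\begin{proof}
Put $b_\lambda=\int K^2\chi_\lambda\,d\mu$ and $\beta_*=\int K^3d\mu=\sum_{\lambda\in\Lambda_t}d_\lambda b_\lambda$. Clearly $\beta_*\leq D^2$.

Fix $\lambda\in\Lambda_t$. Realize $\pi_\lambda$ on an invariant subspace $V_\lambda$ of $U^{t,t}$, with orthogonal projection $P$. On $L^2(\mu;V_\lambda)$ let $\Pi$ be the projection onto $\mathcal H\otimes V_\lambda$, and let $M$ be the unitary operator of multiplication by $\pi_\lambda(U)$. Then
\begin{gather*}
\|\Pi M\Pi\|_{\mathrm{HS}}^2=\int(1+K)^2\chi_\lambda\,d\mu=b_\lambda+2d_\lambda.
\end{gather*}
For $G\in\mathcal P_t\otimes V_\lambda$ let $F(U)=P\left((U^\dagger)^{\otimes t}\otimes1\right)G(U)$. Then $(MF)(U)=P(1\otimes\bar U^{\otimes t})G(U)$, so both $F$ and $MF$ lie in $\mathcal H\otimes V_\lambda$. The map $G\mapsto F$ is injective, because $P((U^\dagger)^{\otimes t}\otimes1)$ is invertible on $V_\lambda$ for $U$ near $1$. Hence $\Pi M\Pi$ is isometric on a subspace of dimension $hd_\lambda$. It follows that $b_\lambda\geq(h-2)d_\lambda\geq hd_\lambda/2$, and $\beta_*\geq hD/2$.

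In the Haar random setting $\kappa(\phi(U),\phi(U),\phi(U))=\beta_*=\beta$. In the symmetric setting we expand the cube in \eqref{eq:beta} and use $\int K^2\pi_\lambda\,d\mu=(b_\lambda/d_\lambda)1$. This gives
\begin{gather*}
\kappa(\phi(U),\phi(U),\phi(U))=\frac14\beta_*+\frac34\sum_{\lambda\in\Lambda_t}b_\lambda\chi_\lambda(U^2).
\end{gather*}
The modulus of this function is at most $\beta_*$, and its mean is $\beta$. Since $\int\chi_\lambda(U^2)d\mu$ is $1$ for real and $0$ for complex representations, $\beta_*/4\leq\beta\leq\beta_*$. This proves the first two claims.

Weyl's formula gives $d_\lambda\leq(2t+1)^{d(d-1)/2}$, and $|\Lambda_t|\leq(2t+1)^{d-1}$. Together with Lemma \ref{lem:dim} this shows
\begin{gather}\label{eq:fixed-d}
D\asymp_dh\asymp_dt^{d^2-1},
\end{gather}
so $\beta\asymp_dt^{2(d^2-1)}$. For fixed $t$ we use the bound $\int|\Tr U|^{2k}d\mu\leq k!$, which follows from Schur--Weyl duality. As $d_\lambda\leq d^{2t}$, it gives $\beta_*\leq(3t)!\,d^{6t}$. The multiplicities in $U^{t,t}$ have squares summing to at most $(2t)!$, so the Cauchy--Schwarz inequality gives $d^{4t}\leq(2t)!\,(D+1)$. Since $h\geq d^{2t}/t!$, we obtain $\beta\asymp_td^{6t}$.
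\end{proof}

\begin{lemma}\label{lem:fourth}
We have $\beta_4\leq C\beta^2\min\{d^{-1/2},d^2/t\}$. In particular $\beta_4/\beta^2$ is bounded, and it tends to zero when $d+t\to\infty$.
\end{lemma}
\begin{proof}
By convexity $\beta_4\leq\int K^4d\mu\leq D^3$. Lemmas \ref{lem:dim} and \ref{lem:third} bound $D^3$ by $C\beta^2d^2/t$.

For the other bound, give $\mathfrak{su}(d)$ the Hilbert--Schmidt inner product. The eigenvalue of the positive Laplacian on $\chi_\lambda$ is $c_\lambda=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)$, and $2d\leq c_\lambda\leq2t(t+d)$ on $\Lambda_t$. Since $\mathfrak{su}(d)$ is simple, every unit vector $X$ in it satisfies $\|\mathrm d\pi_\lambda(X)\|_{\mathrm{HS}}^2=d_\lambda c_\lambda/(d^2-1)$. Hence $|\nabla\chi_\lambda|\leq d_\lambda\sqrt{c_\lambda/(d^2-1)}$ everywhere. Put $K'=\sum_\lambda c_\lambda^{-1}d_\lambda\chi_\lambda$ and integrate by parts:
\begin{gather*}
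\int K^4d\mu=3\int K^2\,\nabla K\cdot\nabla K'\,d\mu\leq\frac{3D^3}{d^2-1}\sqrt{\frac{t(t+d)}d}\leq\frac{6D^2h^2}{\sqrt d}.
\end{gather*}
The last step uses Lemma \ref{lem:dim} and $\sqrt{t(t+d)}\leq d^2-1+t$. It remains to recall that $Dh\leq8\beta$.
\end{proof}

\section{Characteristic functions and moment operators}\label{sec:char}

In this section we show that a large function $f\in V$ cannot stay close to one value modulo $2\pi$. To obtain constants independent of $d$, we reduce the problem to one variable. Note that functions in $\mathcal H$ do not depend on the scalar phase of $U$.

\begin{lemma}\label{lem:curve}
There is a random curve $\Gamma:\mathbb R/2\pi\mathbb Z\to U(d)$ such that:
\begin{enumerate}
\item $\Gamma(s)$ has law $\mu$ for every $s$,
\item up to phases, $\Gamma(0)$, $\Gamma(\pi/2)$ and $\Gamma(\pi)$ are independent,
\item for $f\in\mathcal H$, the function $f\circ\Gamma$ is a trigonometric polynomial of degree at most $12t$.
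\end{enumerate}
\end{lemma}
\begin{proof}
Every $W\in SU(d)$ is a product of four Hermitian unitaries \cite{Radjavi}. Indeed, if $W=\mathrm{diag}(w_1,\ldots,w_d)$ and $a_j=w_1\cdots w_j$, then
\begin{gather*}
W=\mathrm{diag}(a_1,\bar a_1,a_3,\bar a_3,\ldots)\,\mathrm{diag}(1,a_2,\bar a_2,\ldots),\qquad
\begin{pmatrix}a&0\\0&\bar a\end{pmatrix}=\begin{pmatrix}0&a\\\bar a&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix},
\end{gather*}
and an unpaired last entry is $a_d=1$. Write each of the four factors as $P-P^\perp$ with $P$ a projection, and replace it by $P+e^{is}P^\perp$. For every $W\in U(d)$ this gives a curve $\Gamma_W$ in $U(d)$, polynomial of degree at most $4$ in $e^{is}$, with $\Gamma_W(0)=1$ and $\Gamma_W(\pi)=W$ up to a phase. It can be chosen measurably in $W$.

For independent Haar random $U,W,W'$ put $W''=W'\Gamma_W(\pi/2)^{-1}$ and
\begin{gather*}
\Gamma(s)=U\,\Gamma_{W''}(2s)\,\Gamma_W(s).
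\end{gather*}
The first claim holds because $U$ is independent of the other factors. The three marked points are $U$, $UW'$ and $UW$ up to phases, and $\Gamma$ is a polynomial of degree at most $12$ in $e^{is}$.
\end{proof}

We need three elementary estimates of Remez and van der Corput type. Below, $\mathrm{m}$ is the uniform probability measure on the circle and $\osc g=\max g-\min g$.

\begin{lemma}\label{lem:trig}
Let $g\neq0$ and $v$ be real trigonometric polynomials of degree at most $k\geq1$.
\begin{enumerate}
\item[(a)] For $\epsilon>0$ we have $\mathrm m(|g|\leq\epsilon\|g\|_\infty)\leq C\epsilon^{1/(4k)}$.
\item[(b)] If $\osc g\geq1$, then $\mathrm m(\dist(g,2\pi\mathbb Z)\geq1/8)\geq c/k$.
\item[(c)] If $\osc g\geq1$, then $\left|\int e^{v+ig}d\mathrm m\right|\leq Ce^{\|v\|_\infty}(\osc g)^{-1/(8k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Factoring $g$, we get $|g(s)|/\|g\|_\infty\geq\prod_j|e^{is}-\zeta_j|/(1+|\zeta_j|)$ with at most $2k$ factors. The power $-1/2$ of each factor has integral at most $C$. By H\"older's inequality $\int(\|g\|_\infty/|g|)^{1/(4k)}d\mathrm m\leq C$, and Markov's inequality gives the claim.

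(b) Let $L=\|g'\|_\infty$. At some point $\dist(g,2\pi\mathbb Z)\geq1/2$. If $L\leq k$, the neighbourhood of radius $3/(8k)$ of this point suffices. If $L>k$, Bernstein's inequality $\|g''\|_\infty\leq kL$ gives an interval of length $1/k$ on which $L/2\leq|g'|\leq L$. Its image has length at least $L/(2k)>1/2$, so at least half of the image lies at distance at least $1/8$ from $2\pi\mathbb Z$. The preimage of this part has length at least $1/(4k)$.

(c) By (a), the set where $|g'|\leq k\sqrt L$ has measure at most $CL^{-1/(8k)}$. Its complement is a union of $O(k)$ intervals on which $g'$ and $v$ are monotone. Integration by parts bounds the integral over each of them by $Ce^{\|v\|_\infty}/(k\sqrt L)$. Finally, $L\geq\osc g/\pi$.
\end{proof}

For $u\in V$ let $\mu_u$ be the probability measure proportional to $e^u\mu$, and put
\begin{gather*}
\psi_u(f)=\int e^{if}d\mu_u,\qquad f\in V.
\end{gather*}

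\begin{lemma}\label{lem:char}
Let $u,f\in V$ with $\|u\|_\infty\leq B$ and $f\ne0$. Let $y=f(U)-f(W)$, where $U,W$ are independent with law $\mu_u$. With constants depending only on $B$,
\begin{gather}
\prob\left(\dist(y,2\pi\mathbb Z)\geq1/8\right)\geq\frac ct\,\prob(|y|\geq1),\label{eq:nonlattice}\\
|\psi_u(f)|\leq D^C\|f\|_2^{-c/t}.\label{eq:decay}
\end{gather}
\end{lemma}
\begin{proof}
The density of $\mu_u$ lies between $e^{-2B}$ and $e^{2B}$, so it is enough to prove \eqref{eq:nonlattice} for $u=0$. Represent $U$ as $\Gamma(s)$, where $s$ has law $\mathrm m$ and $s,\Gamma,W$ are independent. By Lemma \ref{lem:trig}(b), applied to $f\circ\Gamma-f(W)$, the left side is at least $(c/t)\prob(\osc(f\circ\Gamma)\geq1)$. By Lemma \ref{lem:curve} the last probability is at least $\prob(|y|\geq1)$.

For \eqref{eq:decay} we may assume $\|f\|_2\geq1$. Let $f_0=f/\|f\|_2$ and $Q(r)=\sup_{a\in\mathbb R}\mu(|f_0-a|\leq r)$. The three marked points of $\Gamma$ show that $\prob(\osc(f_0\circ\Gamma)\leq r)\leq Q(r)^2$. On the complementary event we apply Lemma \ref{lem:trig}(a) to $f_0\circ\Gamma-a$. Thus, whenever $\epsilon'=C\epsilon^{1/(48t)}\leq1$,
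\begin{gather}\label{eq:recursion}
1-Q(\epsilon r)\geq(1-\epsilon')\left(1-Q(r)^2\right).
\end{gather}
Since $\|f_0-a\|_2\geq1$, inequality \eqref{eq:spread} gives $1-Q(1/2)\geq c/D$.

First use \eqref{eq:recursion} with $\epsilon'=1/100$, that is, with $\epsilon=e^{-Ct}$. While $Q\geq1/4$, each use multiplies $1-Q$ by at least $6/5$. After $O(\log D)$ steps we get $Q(D^{-Ct})\leq1/4$. Next let $q_0=1/4$ and $q_{j+1}=2q_j^2$, and use \eqref{eq:recursion} with $\epsilon'=q_0^2,q_1^2,\ldots$ in turn. This gives $Q(D^{-Ct}e^{-Ct2^j})\leq q_j\leq2^{-2^j}$ for all $j\geq0$. By monotonicity $Q(r)\leq D^Cr^{c/t}$ for all $r>0$.

Hence $\osc(f\circ\Gamma)\geq\|f\|_2^{1/2}$ outside an event of probability $D^C\|f\|_2^{-c/t}$. Since $\int e^{u+if}d\mu=\E\int e^{(u+if)\circ\Gamma}d\mathrm m$, Lemma \ref{lem:trig}(c) proves \eqref{eq:decay}.
\end{proof}

\section{Asymptotic behaviour of the density for large $\S$}\label{sec:density}

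We introduce two parameters,
\begin{gather*}
\sigma=\sqrt{\frac\beta{6n}},\qquad w=\frac nD.
\end{gather*}
Throughout this section we fix $\sigma_0\geq1$ and assume that $\sigma\leq\sigma_0$. Constants may depend on $\sigma_0$, but not on $n,d,t$. Lemmas \ref{lem:dim} and \ref{lem:third} give
\begin{gather}\label{eq:standing}
\sqrt D\leq h\leq48\sigma^2w,\qquad D^3\leq Cn^2,\qquad d^2t^3\leq Cw.
\end{gather}

\subsection{Tools}

\paragraph{The Brascamp--Lieb inequality} We use it in its geometric form.
\begin{fact}\label{fact:BL}
(\cite{Ball}) Let $e_i\in\mathbb R^p$ be unit vectors and $c_i>0$, with $\sum_{i=1}^kc_ie_ie_i^T=1$. For integrable $F_i:\mathbb R\to[0,\infty)$,
\begin{gather*}
\int_{\mathbb R^p}\prod_{i=1}^kF_i(\langle e_i,f\rangle)^{c_i}\,df\leq\prod_{i=1}^k\left(\int_{\mathbb R}F_i\right)^{c_i}.
\end{gather*}
\end{fact}

\paragraph{Gaussian inequalities} The symbol $\|\cdot\|_{L^q}$ will always refer to a Gaussian measure.
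\begin{fact}\label{fact:gauss}
Let $Y$ be a standard Gaussian vector of any dimension.
\begin{enumerate}
\item (\cite{Maurey}) For a Borel set $A$ we have $\E\,e^{\dist(Y,A)^2/4}\leq1/\prob(Y\in A)$.
\item (\cite{Janson}) A polynomial $P$ of degree $k$ satisfies $\|P(Y)\|_{L^8}\leq C^k\|P(Y)\|_{L^1}$.
\item (Poincar\'e inequality) For a smooth real function $F$ we have $\Var F(Y)\leq\E\|\nabla F(Y)\|_2^2$.
\end{enumerate}
\end{fact}

\paragraph{The third Wiener chaos} For a symmetric trilinear form $\tau$ let $I(\tau)$ be the Wick polynomial $\tau(Y,Y,Y)-3\sum_j\tau(e_j,e_j,Y)$, where $(e_j)$ is an orthonormal basis. It has mean zero and variance $6\|\tau\|_{\mathrm{HS}}^2$. Let $G_\tau$ be the Gram matrix of the slices $\tau(e_j,\cdot,\cdot)$. Both nontrivial contractions of $\tau$ with itself have norm $\|G_\tau\|_{\mathrm{HS}}$.
\begin{fact}\label{fact:NP}
(\cite{NP}) If a sequence of real forms $\tau$ satisfies $6\|\tau\|^2_{\mathrm{HS}}\to s^2$ and $\|G_\tau\|_{\mathrm{HS}}\to0$, then $I(\tau)$ converges in distribution to $N(0,s^2)$.
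\end{fact}

\subsection{The tail of the Fourier integral}

For $0<a\leq1/4$ let
\begin{gather*}
\mathcal K=\{f\in V:\ \mu(|f|>a)\leq a/D\}.
\end{gather*}
This set is bounded by \eqref{eq:spread}.

\begin{lemma}\label{lem:tail}
Suppose that $w$ is large in terms of $\sigma_0$, $a$ and $B$. Then for every $u\in V$ with $\|u\|_\infty\leq B$,
\begin{gather*}
\int_{V\setminus\mathcal K}|\psi_u(f)|^ndf\leq e^{-\sqrt w}\int_{\mathcal K}|\psi_u(f)|^ndf.
\end{gather*}
\end{lemma}
\begin{proof}
In this proof constants may also depend on $a$ and $B$. We give $V$ the Euclidean norm $\|f\|_u=(\Var_{\mu_u}f)^{1/2}$, which is comparable to $\|f\|_2$, and the corresponding Lebesgue measure. Let $y$ be as in Lemma \ref{lem:char}. Then $y=\sqrt2\langle\xi,f\rangle_u$, where the random vector $\xi$ has identity covariance and $\|\xi\|_u^2\leq CD$. Put
\begin{gather*}
\mathcal E(f)=1-|\psi_u(f)|^2=\E(1-\cos y),\qquad N=n+p,\\
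A=\left(\frac nN\right)^{n/2}e^{p/2}\geq1,\qquad
J=\left(\frac{2\pi}N\right)^{p/2}\exp\frac{\E\|\xi\|_u^4}{4N}.
\end{gather*}
Comparing the concave function $\log(1-\mathcal E)$ with its tangent at $p/N$, we get
\begin{gather}\label{eq:tangent}
Ae^{-N\mathcal E/2-Cn(\mathcal E-p/N)^2}\leq|\psi_u|^n\leq Ae^{-N\mathcal E/2}.
\end{gather}
The upper bound always holds, and the lower bound holds when $|\mathcal E-p/N|\leq1/4$.

\emph{Step 1: the whole integral is at least $cAJ$.} Let $f$ be Gaussian with covariance $1/N$, write $\E_f$ for the expectation over $f$, and set
\begin{gather*}
\Xi(f)=\frac N2\left(\|f\|_u^2-\mathcal E(f)\right)=\frac N2\,\E\left(\frac{y^2}2-1+\cos y\right).
\end{gather*}
Given $\xi$, the variable $y$ is Gaussian with variance $2v$, where $v=\|\xi\|_u^2/N\leq C/w$. By \eqref{eq:standing},
\begin{gather*}
\E_f\Xi=\frac N2\,\E(v-1+e^{-v})=\frac{\E\|\xi\|_u^4}{4N}+O(D^3/N^2)=\frac{\E\|\xi\|_u^4}{4N}+O(1).
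\end{gather*}
We have $\nabla\Xi=(N/\sqrt2)\,\E[(y-\sin y)\xi]$. The Poincar\'e and Bessel inequalities give
\begin{gather*}
\Var_f\Xi\leq\frac N2\,\E_f\E(y-\sin y)^2\leq CD^3/N^2\leq C.
\end{gather*}
So with probability at least $1/2$ we have both $|\Xi-\E_f\Xi|\leq C$ and $|N\|f\|_u^2-p|\leq C\sqrt D$. On this event $|\mathcal E-p/N|\leq C(\sqrt D/N+D^2/N^2)$, and hence $n(\mathcal E-p/N)^2\leq C/w$. The lower bound in \eqref{eq:tangent} now gives
\begin{gather}\label{eq:total}
\int_V|\psi_u|^ndf\geq cAJ\geq cN^{-p/2}.
\end{gather}

\emph{Step 2: very large $f$.} By \eqref{eq:decay} there is $r_1=D^{Ct}$ such that $|\psi_u(f)|\leq(r_1/\|f\|_u)^{c/t}$. Since $t\leq Cw^{1/3}$, we have $cn/t\geq2p$ for large $w$. Polar coordinates give
\begin{gather}\label{eq:far}
\int_{\|f\|_u>er_1}|\psi_u|^ndf\leq(2r_1)^pe^{-cn/(2t)}\leq N^{-p/2}e^{-c'w/t}.
\end{gather}
In the last step we used $\log(2r_1N)\leq Ct\log w$, which is $o(w/t)$ as $w\to\infty$. For the remaining $f$ we have $|y|\leq r_2:=C\sqrt D\,r_1$.

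\emph{Step 3: a lower bound on $\mathcal E$ outside $\mathcal K$.} Let $b=a/3$. We claim that $\prob(|y|\geq b)\geq c/D$ for $f\notin\mathcal K$. Suppose that this probability, computed for $u=0$, is at most $a/D$. Then $\mu(|f-a_0|\geq b)\leq a/D$ for some number $a_0$. By \eqref{eq:spread} we get $|a_0|\leq\|f-a_0\|_2\leq2b$, so $f\in\mathcal K$. The claim follows, as $\mu_u$ is comparable to $\mu$.

Let $b'=(1-\cos b)/2$. For every real $y$,
\begin{gather*}
1-\cos y\geq\min\{1-\cos y,b'\}+b'\,\one_{\dist(y,2\pi\mathbb Z)\geq b}.
\end{gather*}
Since $b<1/8$, the event $\dist(y,2\pi\mathbb Z)\geq b$ contains both the event $b\leq|y|<1$ and the event on the left side of \eqref{eq:nonlattice}. Its probability is therefore at least $(c/t)\prob(|y|\geq b)$. Define
\begin{gather*}
\rho(y)=\min\{1-\cos y,b'\}+\alpha\one_{|y|\geq b}\quad\text{for }|y|\leq r_2,\qquad\rho(y)=\infty\quad\text{for }|y|>r_2,
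\end{gather*}
where $\alpha=c/t\leq b'$ with $c$ small enough. We obtain
\begin{gather}\label{eq:gain}
\mathcal E(f)\geq\E\rho(y)+\frac c{tD}\qquad\text{if }f\notin\mathcal K\text{ and }\|f\|_u\leq er_1.
\end{gather}

\emph{Step 4: the Brascamp--Lieb bound.} For $0<v\leq C/w$ we have
\begin{gather}\label{eq:laplace}
\frac1{\sqrt{4\pi v}}\int_{\mathbb R}e^{-\rho(y)/(2v)}dy\leq1+\frac v4+Cv^2.
\end{gather}
Indeed, on a fixed neighbourhood of zero $\rho(y)=1-\cos y$, and Laplace's expansion gives $1+v/4+O(v^2)$. Elsewhere $\rho\geq\alpha$, so the contribution is at most $r_2v^{-1/2}e^{-\alpha/(2v)}$. This is at most $v^2$, because $\alpha/v\geq cv^{-2/3}$ and $\log r_2\leq Cv^{-1/3}\log(1/v)$.

Suppose that $\xi_1,\ldots,\xi_k$ satisfy $\frac1k\sum_i\xi_i\xi_i^T=1$ and $s_i=\|\xi_i\|_u^2\leq CD$. Omit the zero vectors, and apply Fact \ref{fact:BL} with
\begin{gather*}
e_i=\frac{\xi_i}{\sqrt{s_i}},\qquad c_i=\frac{s_i}k,\qquad F_i(r)=\exp\left(-\frac N{2s_i}\rho(\sqrt{2s_i}\,r)\right).
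\end{gather*}
The integral of $F_i$ is $\sqrt{2\pi/N}$ times the left side of \eqref{eq:laplace} with $v=s_i/N$. Since $\sum_ic_i=p$,
\begin{gather*}
\int_V\exp\left(-\frac N{2k}\sum_i\rho(\sqrt2\langle\xi_i,f\rangle_u)\right)df\leq\left(\frac{2\pi}N\right)^{p/2}\exp\left(\frac1k\sum_i\frac{s_i^2}{4N}+\frac{CD^3}{N^2}\right).
\end{gather*}
Now take $k$ independent copies of $\xi$ and multiply them by the inverse square root of their empirical second moment matrix. This matrix tends to $1$ almost surely. A change of variables, the law of large numbers and Fatou's lemma give, as $k\to\infty$,
\begin{gather*}
\int_Ve^{-N\E\rho(y)/2}df\leq CJ.
\end{gather*}
Combining this with \eqref{eq:tangent}, \eqref{eq:far} and \eqref{eq:gain}, we bound the integral of $|\psi_u|^n$ over $V\setminus\mathcal K$ by $CAJe^{-cw/t}$. Since $w/t\geq cw^{2/3}$, the lemma follows from \eqref{eq:total}.
\end{proof}

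\subsection{The main part of the Fourier integral}

Let $x$ and $\theta$ be independent standard Gaussian vectors in $V$, and let $z=x+i\theta$. We write $z\cdot z=\int z^2d\mu$. Define
\begin{gather*}
\mathcal X=\{x\in\sqrt n\,\mathcal K:\ \|x\|_\infty\leq B\sqrt n\},\qquad\Omega=\mathcal X+i\sqrt n\,\mathcal K,\\
M(z)=\int e^{z/\sqrt n}d\mu,\qquad R(z)=n\log M(z)-\frac{z\cdot z}2,\qquad R_3(z)=\frac{\kappa(z,z,z)}{6\sqrt n}.
\end{gather*}
The logarithm is the principal one, and we use $R$ only where $|M-1|\leq1/2$.

\begin{lemma}\label{lem:main}
One can choose $B$, $a$ and $w_0$, depending only on $\sigma_0$, so that the following holds for $w\geq w_0$. We have $|M-1|\leq1/2$ on $\Omega$, and
\begin{gather}
\prob(z\notin\Omega)\leq e^{-cw},\label{eq:Omega}\\
\|(R-R_3)\one_\Omega\|_{L^4}\leq C\sigma^2\left(\frac{\sqrt{\beta_4}}\beta+\frac1{\sqrt w}+\frac1h\right)\leq C\sigma^2,\label{eq:remainder}\\
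\|e^R\one_\Omega\|_{L^4}\leq C.\label{eq:UI}
\end{gather}
Moreover, the function $\tilde L(x)=\E_\theta[e^{R(z)}\one_\Omega(z)]$ is real and
\begin{gather}\label{eq:TV}
\left|\Delta-\E(1-\tilde L(x))_+\right|\leq Ce^{-\sqrt w}.
\end{gather}
\end{lemma}
\begin{proof}
\emph{The probability of $\Omega$.} For $f\in\mathcal H$ and Hermitian $X$, the function $s\mapsto f(Ue^{isX})$ has frequencies of modulus at most $2t\|X\|$. By Bernstein's inequality, $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a $1/(8t)$-net of $U(d)$ in the operator norm. Exponentiating a net in the ball $\|X\|\leq\pi$ gives such a net with $(Ct)^{d^2}\leq e^{Cw}$ points. Each $x(U)$ is Gaussian with variance at most $D$, so
\begin{gather*}
\prob(\|x\|_\infty>B\sqrt n)\leq2e^{Cw-B^2w/8},\qquad
\prob(x\notin\sqrt n\,\mathcal K)\leq\frac{2D}ae^{-a^2w/2},
\end{gather*}
where the second bound is Markov's inequality. We fix $B$ large. As $D\leq Cw^2$, inequality \eqref{eq:Omega} follows for every fixed $a$ and large $w$.

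\emph{Second derivatives.} Let $z$ lie on a segment with both ends in $\Omega$, and put $\zeta=z/\sqrt n$. Then $|e^\zeta|\leq e^B$ everywhere, and $|e^\zeta-1|\leq4a$ outside a set of measure $4a/D$. For $v\in V+iV$ we have $\|v\|_\infty^2\leq D\|v\|_2^2$. So with $\eta=12ae^B$,
\begin{gather*}
\int|e^\zeta-1|\,d\mu\leq\eta,\qquad\int|e^\zeta-1|\,|v|^2d\mu\leq\eta\|v\|_2^2.
\end{gather*}
Thus $|M-1|\leq\eta$. Since $v$ has mean zero, also $|\int e^\zeta v\,d\mu|\leq\eta\|v\|_2$. We fix $a$ so small that $\eta\leq1/2$ and
\begin{gather}\label{eq:hessian}
|\partial_v^2R(z)|=\left|\frac{\int e^\zeta v^2d\mu}M-\left(\frac{\int e^\zeta v\,d\mu}M\right)^2-\int v^2d\mu\right|\leq\frac{\|v\|_2^2}{20}.
\end{gather}

\emph{The Taylor expansion.} Write $M=1+m$ and $m=\sum_{k\geq2}m_k$, where $m_k=\int z^kd\mu/(k!\,n^{k/2})$. Then $nm_2=z\cdot z/2$ and $nm_3=R_3$. The coordinates of $z$ are independent circular complex Gaussians of variance $2$. Wick's formula gives
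\begin{gather*}
\E|m_k|^2=\frac{2^k\beta_k}{k!\,n^k},\qquad\E\|\nabla m_k\|_2^2=\frac k2\,\E|m_k|^2,
\end{gather*}
where $\nabla$ is the complex gradient. By \eqref{eq:betak} and Fact \ref{fact:gauss} we have $\|m_k\|_{L^8}\leq C^kD^{-1/2}w^{-k/2}$. Using \eqref{eq:standing} we find $\|R_3\|_{L^4}\leq C\sigma$ and
\begin{gather*}
n\|m_4\|_{L^4}\leq C\sigma^2\frac{\sqrt{\beta_4}}\beta,\qquad
n\sum_{k\geq5}\|m_k\|_{L^4}\leq\frac{C\sqrt D}{w^{3/2}}\leq\frac{C\sigma^2}{\sqrt w},\qquad
n\|m\|_{L^8}^2\leq\frac Cw\leq\frac{C\sigma^2}h.
\end{gather*}
On $\Omega$ we have $|R-n\sum_{k\geq3}m_k|\leq n|m|^2$. With Lemma \ref{lem:fourth} this proves \eqref{eq:remainder}. The same estimates, applied to
\begin{gather*}
\nabla R=\frac1M\left(n\sum_{k\geq3}\nabla m_k-mz\right),
\end{gather*}
give $\E\|\nabla R\|_2^2\one_\Omega\leq C$. Here we used $\E|m|^2\|z\|_2^2\leq C/w^2$.

\emph{Integrability.} By these moment bounds there is a set $\Omega'\subset\Omega$ of probability at least $1/2$ on which $|R|\leq C$ and $\|\nabla R\|_2\leq C$. Let $z\in\Omega$. Taylor's formula on the segments from points of $\Omega'$ to $z$, together with \eqref{eq:hessian}, gives
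\begin{gather*}
|R(z)|\leq C+\frac1{16}\dist(z,\Omega')^2.
\end{gather*}
Now \eqref{eq:UI} follows from the first part of Fact \ref{fact:gauss}.

\emph{Fourier inversion.} Lemma \ref{lem:tail} with $u=0$ shows that $S_n$ has a continuous density $q$. Let $L$ be its ratio to the standard Gaussian density, so that $\Delta=\E(1-L(x))_+$.

Fix $x\in\mathcal X$ and put $u=x/\sqrt n$. If the gates are drawn from $\mu_u$, then $S_n$ has the density $q(\cdot)e^{\langle x,\cdot\rangle}/M(x)^n$ and the characteristic function $\psi_u(\theta/\sqrt n)^n$. The latter is integrable by Lemma \ref{lem:tail}. Inversion at the point $x$ gives $q(x)=(2\pi)^{-p}\int e^{-z\cdot x}M(z)^nd\theta$, that is,
\begin{gather*}
L(x)=\E_\theta\left[M(z)^ne^{-z\cdot z/2}\right].
\end{gather*}
The modulus of the integrand, multiplied by the Gaussian density of $\theta$, is proportional to $|\psi_u(\theta/\sqrt n)|^n$. Hence Lemma \ref{lem:tail} gives
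\begin{gather*}
|L(x)-\tilde L(x)|\leq e^{-\sqrt w}\,\E_\theta|e^R\one_\Omega|\qquad\text{for }x\in\mathcal X.
\end{gather*}
For $x\notin\mathcal X$ we have $\tilde L(x)=0$ and $L(x)\geq0$. Thus \eqref{eq:TV} follows from \eqref{eq:Omega} and \eqref{eq:UI}. The symmetry $\theta\mapsto-\theta$ shows that $\tilde L$ is real.
\end{proof}

\section{The random matrix model and its accuracy}\label{sec:model}

\subsection{A cubic statistic}

As for Wishart matrices \cite{BDER}, a cubic polynomial detects the failure of the model. Let
\begin{gather*}
H(x)=\kappa(x,x,x)-3\ell(x),\qquad\ell(x)=\sum_j\kappa(e_j,e_j,x),
\end{gather*}
where $(e_j)$ is an orthonormal basis of $V$. Note that
\begin{gather}\label{eq:Theta}
\Theta(x):=\frac{H(x)}{6\sqrt n}=\E_\theta R_3(x+i\theta),\qquad\E\Theta(Z)=0,\qquad\E\Theta(Z)^2=\sigma^2.
\end{gather}

\begin{lemma}\label{lem:test}
For all $n,d,t$ we have $\Delta\geq c\min\{1,\sigma^2\}$ and $1-\Delta\leq C(\sigma^{-2}+h^{-1}+n^{-1})$.
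\end{lemma}
\begin{proof}
Write $\phi_i=\phi(U_i)$. Then
\begin{align*}
n^{3/2}H(S_n)={}&\sum_{i,j,k\ \mathrm{distinct}}\kappa(\phi_i,\phi_j,\phi_k)+3\sum_{i\neq j}\left(\kappa(\phi_i,\phi_i,\phi_j)-\ell(\phi_j)\right)\\
&+\sum_i\left(\kappa(\phi_i,\phi_i,\phi_i)-3\ell(\phi_i)\right).
\end{align*}
The terms of the first two sums have mean zero in each variable separately. So $\E H(S_n)=\beta/\sqrt n$, and terms with different sets of indices are uncorrelated. For the slices $\kappa_j=\kappa(e_j,\cdot,\cdot)$ we have
\begin{gather*}
\sum_j\E\langle\kappa_j\phi_1,\phi_1\rangle^2\leq D\sum_j\|\kappa_j\|_{\mathrm{HS}}^2=D\beta,\qquad
\E\ell(\phi_1)^2=\sum_j(\Tr\kappa_j)^2\leq D\beta.
\end{gather*}
With Lemma \ref{lem:third} this gives
\begin{gather*}
\Var H(S_n)\leq6\beta+\frac{CD\beta}n+\frac{C\beta^2}{n^2}\leq\frac{C\beta^2}n\left(\frac1{\sigma^2}+\frac1h+\frac1n\right).
\end{gather*}
On the other hand, $H(Z)$ has mean zero and variance $6\beta=\beta^2/(n\sigma^2)$. Chebyshev's inequality for the event $H>\beta/(2\sqrt n)$ proves the second claim. For the first, take a coupling with $\prob(S_n\neq Z)=\Delta$. By the Cauchy--Schwarz inequality,
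\begin{gather*}
\frac{\beta^2}n\leq\Delta\,\E\left(H(S_n)-H(Z)\right)^2\leq C\Delta\,\frac{\beta^2}n\left(1+\sigma^{-2}\right).\qedhere
\end{gather*}
\end{proof}

\subsection{Total variation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Take $\sigma_0=1$ in Lemma \ref{lem:main}. By \eqref{eq:standing} we have $w\geq1/(12\sigma^2)$, so the lemma applies when $\sigma$ is below an absolute constant. In that case $e^{-\sqrt w}\leq C\sigma^2$. We use $|e^R-1-R|\leq|R|^2(1+|e^R|)$ together with \eqref{eq:Omega}--\eqref{eq:UI} and $\|R_3\|_{L^4}\leq C\sigma$. This gives
\begin{gather*}
\E\left|e^R\one_\Omega-1-R_3\right|\leq C\sigma^2.
\end{gather*}
By \eqref{eq:Theta} it follows that $\E|\tilde L-1-\Theta|\leq C\sigma^2$, and \eqref{eq:TV} becomes
\begin{gather*}
\Delta=\tfrac12\E|\Theta(Z)|+O(\sigma^2).
\end{gather*}
By Fact \ref{fact:gauss} we have $c\sigma\leq\E|\Theta(Z)|\leq\sigma$. This proves the theorem for $\sigma\leq\sigma_1$, where $\sigma_1>0$ is absolute. For $\sigma>\sigma_1$ the upper bound is trivial, and the lower bound follows from Lemma \ref{lem:test}.
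\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
It is enough to consider sequences with $n\to\infty$ and $\sigma\to s\in[0,\infty]$, and to show that $\Delta\to\erf(s/\sqrt8)$. The case $s=0$ follows from Theorem \ref{thm:rate}. If $s>0$, then $\beta\to\infty$, so $h\to\infty$ and $d+t\to\infty$. The case $s=\infty$ then follows from Lemma \ref{lem:test}.

Let $0<s<\infty$. Then $w\to\infty$ by \eqref{eq:standing}, and Lemma \ref{lem:main} applies with $\sigma_0=s+1$. By \eqref{eq:remainder} and Lemma \ref{lem:fourth}, $(R-R_3)\one_\Omega\to0$ in probability.

Let $z'=x+i\theta'$, where $\theta'$ is a third independent standard Gaussian vector. We claim that $(R_3(z),R_3(z'),\Theta(x))$ converges in distribution to a centered Gaussian vector $(\zeta,\zeta',\vartheta)$. These variables are Wick polynomials of $(x,\theta,\theta')\in V\otimes\mathbb R^3$. Their forms are $\kappa\otimes e^{\otimes3}/(6\sqrt n)$ with $e=(1,i,0)$, $(1,0,i)$ and $(1,0,0)$, respectively. A real linear combination of their real and imaginary parts therefore has the form $\tau=\kappa\otimes\tau_0/\sqrt n$, with a fixed real form $\tau_0$ on $\mathbb R^3$. For a unit vector $v\in V$ and independent Haar random $U,W$,
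\begin{gather*}
\langle G_\kappa v,v\rangle=\E\,v(U)v(W)\langle\phi(U),\phi(W)\rangle^2\leq\E\,v(U)^2\|\phi(U)\|_2^2\leq D.
\end{gather*}
Since $\Tr G_\kappa=\beta$, we get $\|G_\tau\|_{\mathrm{HS}}\leq C\sqrt{D\beta}/n\leq C\sigma^2/\sqrt h\to0$. The claim follows from Fact \ref{fact:NP}.

By circular symmetry $\E R_3(z)^2=0$. Given $x$, the variables $R_3(z)$ and $R_3(z')$ are independent with mean $\Theta(x)$. Hence
\begin{gather*}
\E\zeta^2=\E\zeta'^2=0,\qquad\E\zeta\overline{\zeta'}=\E\zeta\vartheta=\E\vartheta^2=s^2.
\end{gather*}
In particular $\zeta-\vartheta$ is independent of $\vartheta$, and $\E(\zeta-\vartheta)^2=-s^2$. So $\E[e^\zeta\mid\vartheta]=L_\infty$, where $L_\infty=e^{\vartheta-s^2/2}$. The bound \eqref{eq:UI} gives uniform integrability. For every bounded continuous real $g$ we obtain
\begin{gather*}
\E\tilde L^2\to\E e^{\zeta+\overline{\zeta'}}=e^{s^2}=\E L_\infty^2,\qquad
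\E\tilde Lg(\Theta)\to\E L_\infty g(\vartheta).
\end{gather*}
Thus $\E(\tilde L-g(\Theta))^2\to\E(L_\infty-g(\vartheta))^2$. The limit can be made arbitrarily small by taking for $g$ a truncation of $r\mapsto e^{r-s^2/2}$. By \eqref{eq:TV},
\begin{gather*}
\Delta\to\E(1-L_\infty)_+=\prob\left(|N(0,1)|\leq s/2\right)=\erf(s/\sqrt8).\qedhere
\end{gather*}
\end{proof}

Corollary \ref{cor} follows from Theorem \ref{thm:profile} and Lemma \ref{lem:third}.

\subsection{Coupling in the operator norm}

Here $d$ is fixed and constants may depend on it. By \eqref{eq:fixed-d}, the condition in Theorem \ref{thm:coupling} says that $n/D\to\infty$. For sufficiency we use the usual strong approximation of an empirical process on a partition. It rests on the following consequence of the Koml\'os--Major--Tusn\'ady theorem.

\begin{fact}\label{fact:KMT}
(\cite{KMT}) A Poisson variable $Y$ with mean $m\geq1$ can be coupled with $G\sim N(m,m)$ so that $\E\exp\left(c|Y-G|/\log(2+m)\right)\leq2$.
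\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
\emph{Sufficiency.} The map $X\mapsto(X+X^\dagger)/\sqrt2$ takes the Haar random setting to the symmetric one, so we treat the former.

We start with a criterion. Suppose that random $d_\lambda\times d_\lambda$ matrices $E_\lambda$ satisfy, for all unit vectors $u,v$,
\begin{gather}\label{eq:criterion}
\prob\left(|\langle u,E_\lambda v\rangle|>r\eta\right)\leq4e^{-crd_\lambda},\qquad r\geq1.
\end{gather}
A union bound over $1/4$-nets of the spheres gives $\prob(\max_\lambda\|E_\lambda\|>2r\eta)\leq\sum_\lambda4\cdot9^{4d_\lambda}e^{-crd_\lambda}$. Since $d_\lambda>\lambda_1-\lambda_d$, at most $j^{d-1}$ weights have $d_\lambda\leq j$. So the sum tends to zero as $r\to\infty$, uniformly in $t$, and $\max_\lambda\|E_\lambda\|\to0$ in probability whenever $\eta\to0$. By Bernstein's inequality for sums \cite[Section 2.8]{Versh}, condition \eqref{eq:criterion} holds for a sum of independent centered terms with variance parameter $\eta^2/d_\lambda$ and subexponential scale $\eta/d_\lambda$. We also recall that $d_\lambda\leq\sqrt D$.

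Give $PU(d)$ a bi-invariant Riemannian metric. Let $A_1,\ldots,A_k$ be the Voronoi cells of a maximal $(\epsilon/t)$-separated set. Then $k\asymp(t/\epsilon)^{d^2-1}$ and $\mu(A_j)\asymp1/k$. We let $\epsilon\to0$ so slowly that $k/n\to0$. Let $\tilde\pi_\lambda$ be the conditional expectation of $\pi_\lambda$ with respect to this partition, and let $\tilde\pi_{\lambda,j}$ be its value on $A_j$. Two points of one cell differ by an element $W$ of the ball $\mathcal B$ of radius $2\epsilon/t$ about $1$. We have $\mu(\mathcal B)\leq C/k$ and $\|\pi_\lambda(W)-1\|\leq C\epsilon$ on $\mathcal B$. By Schur orthogonality,
\begin{gather}\label{eq:cells}
\int|\langle u,(\pi_\lambda-\tilde\pi_\lambda)v\rangle|^2d\mu\leq Ck\int_{\mathcal B}\int|\langle u,\pi_\lambda(U)(\pi_\lambda(W)-1)v\rangle|^2d\mu(U)\,d\mu(W)\leq\frac{C\epsilon^2}{d_\lambda}.
\end{gather}

Extend the gates to an infinite sequence, and let $Y$ be an independent Poisson variable with mean $n$. The numbers $Y_j$ of gates among $U_1,\ldots,U_Y$ that lie in $A_j$ are independent Poisson variables. Couple them independently to Gaussians $G_j$ by Fact \ref{fact:KMT}. Let $\mathcal W$ be a real white noise on $(PU(d),\mu)$ with $\mathcal W(A_j)=(G_j-n\mu(A_j))/\sqrt n$. Its projection onto $V$ is a copy of $Z$, so the matrices $T_\lambda=\int\pi_\lambda\,d\mathcal W$ form a copy of the model. As $\int\tilde\pi_\lambda\,d\mu=0$, the $\lambda$-block of $X_{n,t}-T_t$ is
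\begin{multline*}
\frac1{\sqrt n}\sum_{i\leq n}(\pi_\lambda-\tilde\pi_\lambda)(U_i)
+\frac1{\sqrt n}\Big(\sum_{i\leq n}-\sum_{i\leq Y}\Big)\tilde\pi_\lambda(U_i)\\
+\frac1{\sqrt n}\sum_j(Y_j-G_j)\tilde\pi_{\lambda,j}
-\int(\pi_\lambda-\tilde\pi_\lambda)\,d\mathcal W.
\end{multline*}
By \eqref{eq:cells}, the first and last terms satisfy \eqref{eq:criterion} with $\eta=C(\epsilon+\sqrt{D/n})$. With probability tending to one $|Y-n|\leq n^{2/3}$. Given such a value of $Y$, the second term satisfies \eqref{eq:criterion} with $\eta=C(n^{-1/6}+\sqrt{D/n})$. For the third term we use $\sum_j|\langle u,\tilde\pi_{\lambda,j}v\rangle|^2\leq Ck/d_\lambda$ and $d_\lambda\leq C\sqrt k$, and get $\eta=C\sqrt{k/n}\log(2+n/k)$. All these values of $\eta$ tend to zero.

\emph{Necessity.} Suppose that $n\leq C_0D$ along a subsequence, so that $D\to\infty$. Constants may now depend on $C_0$. A coupling of $X_{n,t}$ and $T_t$ is a coupling of $S_n$ and $Z$, and Plancherel's formula gives
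\begin{gather*}
\|S_n-Z\|_2^2\leq D\,\|X_{n,t}-T_t\|^2.
\end{gather*}
Let $g\in\mathcal P_t$ represent evaluation at the identity in $L^2(\mu)$. Since $\mathcal P_t$ is translation invariant, $g(1)=\|g\|_2^2=\|g\|_\infty=h$. The function $F=|g|^2/h\in\mathcal H$ is a probability density with maximum $h$. Hence $h^2/(D+1)\leq\|F\|_2^2\leq h$, and $\|F\|_2^2\asymp D$ by \eqref{eq:fixed-d}.

The operator $(\Psi x)(W)=\int x(U)F(WU)\,d\mu(U)$ is a contraction of $L^2(\mu)$. The projection of $F(W\,\cdot)$ onto $V$ is $F(WU)-1$ or $\frac12(F(WU)+F(WU^{-1}))-1$, depending on the setting. It is bounded below by $-1$, so $\Psi S_n\geq-\sqrt n$ everywhere. Its squared norm lies between $\frac12\|F\|_2^2-1$ and $\|F\|_2^2$, so each $(\Psi Z)(W)$ is Gaussian with variance comparable to $D$. Therefore
\begin{gather*}
Q=\int\left(-\Psi Z-\sqrt n\right)_+^2d\mu
\end{gather*}
satisfies $\E Q\geq cD$ and $\E Q^2\leq CD^2$. By the Paley--Zygmund inequality, $Q\geq cD/2$ with probability bounded away from zero. But
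\begin{gather*}
Q\leq\|\Psi(S_n-Z)\|_2^2\leq D\,\|X_{n,t}-T_t\|^2.
\end{gather*}
So $\|X_{n,t}-T_t\|$ does not tend to zero in probability under any coupling.
\end{proof}

\end{document}
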